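# Min-Max Optimization with Hidden Structure: Gradient Descent Ascent without Safe Initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden convex-concave game, the players control the inputs of nonlinear operators whose outputs enter a convex-concave payoff. Flokas, Vlatakis-Gkaragkounis and Piliouras proved that gradient descent ascent (GDA) converges in such games if the payoff is strict for one player and the initialization is *safe*, meaning that an equilibrium lies in the interior of the box of reachable outputs. We remove the safety hypothesis. If the payoff is strict for both players, GDA converges from every initialization to the saddle point of the game restricted to the closed reachable box, whenever that saddle point exists. This holds even where the known Lyapunov function is infinite, as it is for saturating sigmoids. If the payoff is strict for only one player, we characterize exactly the operators and initializations for which convergence always holds. On bounded boxes we also show that convergence is generic for all operators. Further consequences are a tight rate under regularization, almost sure convergence of stochastic GDA with sigmoids, and convergence of the vanilla GAN for data without full support.

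## 1 Introduction

Adversarial objectives are often convex-concave in the outputs of two models but not in their parameters. Hidden games [FVP19, FVP21] isolate this feature. The basic positive result is [FVP21, Theorem 5]: continuous-time GDA solves a hidden strictly convex concave game from any safe initialization.

Safety is a substantial restriction. With sigmoid operators, no initialization is safe unless an equilibrium lies in the open unit cube. The theorem therefore says nothing about pure strategies, sparse data, or targets that the model cannot represent.

Later work on hidden games changes the algorithm or controls the Jacobians of the operators. Natural gradient and preconditioned methods are studied in [MSGP22, SVMP23], and the rates in [SVMP23] assume singular values bounded away from zero. Patel and Vlatakis-Gkaragounkis [PV25] obtain such bounds for wide networks. Without safety, the Jacobians can degenerate along the trajectory. Moreover, even a two-sided Polyak–Łojasiewicz inequality would not force GDA to converge [Mou26].

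A second line of work is relevant because reparametrized gradient flows of this kind are mirror flows [AW20, LWLA22]. The last-iterate results for monotone problems in [MS18, AIMM24] assume a regularizer that is finite on the boundary. The regularizer induced by a sigmoid is not. Such barrier regularizers have been analyzed for minimization [ABB04, CFS26, DMT26], where the objective decreases along the dynamics. The payoff of a game has no such monotonicity.

> **What does unmodified GDA do in a hidden game when the initialization is not safe?**

**The class of games.** We keep the model of [FVP21],
$$\min_{\theta}\max_{\phi}\;L(F(\theta),G(\phi)),$$
where $L$ is convex concave and each coordinate of $F$ and $G$ has its own block of parameters.

**The solution concept.** An initialization confines the outputs to a box. Our target is the set $Z$ of saddle points of $L$ over the closure of that box. These are the only possible limits of GDA (Lemma 1).

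**Our results.** The main result is Theorem 2, which contains [FVP21, Theorem 5].

*Challenges.* At a boundary solution, the Lyapunov function of [FVP21] can be identically $+\infty$. If one subtracts the infinite constant, it becomes unbounded below. A saturating coordinate can then supply unlimited energy to oscillations of the others.

*An invariance principle.* We use this energy backward in time, on limits of the trajectory, where only an upper bound is needed. The result is a LaSalle-type principle valid up to the boundary (Theorem 1).

*Convergence.* If $L$ is strictly convex and strictly concave, GDA converges if and only if $Z\neq\emptyset$, whatever the operators and the initialization. If $L$ is strict for only one player, convergence holds in all games with $Z\neq\emptyset$ if and only if the operators satisfy an explicit integrability condition (Theorem 3). On a bounded box, it holds without that condition for almost every linear perturbation of $L$ (Corollary 3).

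*Rates and applications.* For sigmoids we prove a tight $O(1/t)$ bound on the squared error under regularization (Theorem 4) and almost sure convergence in discrete time (Theorem 5). We also extend the GAN theorem of [FVP21] beyond fully mixed data (Theorem 6).

**Organization.** Section 2 describes the model, Section 3 states the main results, and Section 4 gives applications. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean and $\sigma(\theta)=1/(1+e^{-\theta})$. Outputs are written $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, and $d=n+m$. A *face* of a closed box is obtained by fixing some coordinates, possibly none, at finite endpoints.

### 2.2 Hidden Convex Concave Games

The payoff $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is $C^2$, convex in $x$ and concave in $y$. Hence $V=(\nabla_xL,-\nabla_yL)$ is monotone. We list the coordinates of $(F,G)$ as $C^2$ functions $f_1,\dots,f_d$ of disjoint parameter vectors $\theta_1,\dots,\theta_d$. GDA is the system
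$$\dot\theta_i=-V_i(z)\,\nabla f_i(\theta_i),\qquad z_i=f_i(\theta_i).\tag{1}$$

Following [FVP21], $L$ is *strictly convex concave* if at every $(x,y)$, either $L(\cdot,y)$ is strictly convex or $L(x,\cdot)$ is strictly concave. One of these alternatives must then hold everywhere. After exchanging the players if necessary, we take it to be the first.

### 2.3 Reparametrization

Let $\gamma_i$ be the gradient ascent curve of $f_i$ with $\gamma_i(0)=\theta_i(0)$. As in [FVP21, Definition 2], we assume throughout that these curves are defined on all of $\mathbb R$. This holds, for example, if the gradients grow at most linearly.

A coordinate initialized at a stationary point never moves, so we substitute its value into $L$ and delete it. For every other coordinate, $\rho_i=f_i\circ\gamma_i$ has positive derivative and maps $\mathbb R$ onto an interval $(a_i,b_i)$. We call $a_i$ and $b_i$ its *ends*. They may be infinite.

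By [FVP21, Lemma 1], the solution of (1) is $\theta_i(t)=\gamma_i(s_i(t))$, where
$$\dot s_i=-V_i(z),\qquad z_i=\rho_i(s_i),\qquad s_i(0)=0.\tag{2}$$
We call $s_i$ the *dual coordinate* of $z_i$. Equivalently, $\dot z_i=-w_i(z_i)V_i(z)$ with $w_i=\rho_i'\circ\rho_i^{-1}$.

**Definition 1.** The *reachable box* $K=X\times Y$ is the closure of $K^\circ=\prod_i(a_i,b_i)$ in $\mathbb R^d$. The set of saddle points of $L$ over $K$ is denoted by $Z$.

Thus a point $c\in K$ lies in $Z$ exactly when
$$V_i(c)(\zeta-c_i)\ge0\quad\text{for all }i\text{ and all }\zeta\in(a_i,b_i).\tag{3}$$
The set $Z$ is nonempty if $K$ is bounded or $V$ is strongly monotone. An initialization is *safe* if no coordinate was deleted and $Z$ meets $K^\circ$.

**Lemma 1.** If $z(t)$ converges as $t\to\infty$, its limit lies in $Z$.

For $c\in K$, put $h_i^c(s)=\int_0^s(\rho_i(r)-c_i)\,dr$. By (2),
$$\tfrac{d}{dt}h_i^c(s_i)=-V_i(z)(z_i-c_i).\tag{4}$$
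We also regard $h_i^c$ as a function of $z_i$. Since $\rho_i$ is strictly increasing, it has two properties:

- **(E1)** It increases strictly as $z_i$ moves away from $c_i$. It tends to its infimum, possibly $-\infty$, as $z_i\to c_i$.
- **(E2)** It tends to $+\infty$ as $z_i$ tends to an end, finite or infinite, other than $c_i$.

**Definition 2.** A finite end $a_i$ is *integrable* if $\int_{-\infty}^0(\rho_i-a_i)\,ds<\infty$. A finite end $b_i$ is integrable if $\int_0^\infty(b_i-\rho_i)\,ds<\infty$. A point $c\in K$ has *finite energy* if each $c_i$ is interior or an integrable end. In that case we set
$$E_i^c=h_i^c-\inf h_i^c\ge0,\qquad E^c=\sum_iE_i^c.$$

For interior $c$, the function $E^c$ is the Lyapunov function of [FVP21]. For $f(\theta)=\theta^2$ we have $\rho(s)=\rho(0)e^{4s}$, so the end $0$ is integrable. For the sigmoid, $w(\zeta)=\zeta^2(1-\zeta)^2$ and $\rho(s)\sim1/|s|$ as $s\to-\infty$. By symmetry, neither of its ends is integrable.

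## 3 Learning in Hidden Convex Concave Games without Safety

### 3.1 General case

Limits of time shifts of $z(t)$ may lie in a face of $K$. We therefore extend the dynamics to the faces.

**Definition 3.** A *face trajectory* is a continuous curve in $K$, defined on an interval, each of whose coordinates is of one of two types. A *pinned* coordinate is constantly equal to a finite end. A *free* coordinate stays in $(a_i,b_i)$, and $s_i=\rho_i^{-1}(z_i)$ satisfies $\dot s_i=-V_i(z)$.

For $c=(p,q)\in K$, let $\Gamma_c(z)=L(x,q)-L(p,y)$. This function is convex, and the first-order inequalities for $L$ give
$$\langle V(z),z-c\rangle\ge\Gamma_c(z).\tag{5}$$
If $c\in Z$, then $\Gamma_c\ge0$ on $K$. Write $N_c=\{z\in K:\Gamma_c(z)=0\}$. Since $\Gamma_c(c')=-\Gamma_{c'}(c)$, we have $Z\subseteq N_c$.

**Theorem 1 (Invariance up to the boundary).** Let $L$ be convex concave and $Z\ne\emptyset$. Suppose that for every $c\in Z$, the set $N_c$ is bounded and every face trajectory $\mathbb R\to N_c$ lies in $Z$. Then GDA exists for all $t\geq0$, and $\operatorname{dist}(z(t),Z)\to0$.

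No rate of saturation is assumed, and different operators may saturate at unrelated rates. The theorem also allows outputs to share parameters through a linear layer.

**Corollary 1.** Let $K$ be bounded and $L(x,y)=\tilde L(Bx,Cy)$, where $B,C$ are arbitrary matrices and $\tilde L$ is strictly convex and strictly concave. Then $(Bx(t),Cy(t))$ converges to the saddle point of $\tilde L$ over $BX\times CY$.

### 3.2 Hidden strictly convex concave games

If $L$ is strictly convex in $x$, all points of $Z$ have the same first component $p$. Let $X_p$ be the smallest face of $X$ containing $p$, and let $Y_p=\operatorname{argmax}_{Y}L(p,\cdot)$.

**Theorem 2 (Main theorem).** Let $L$ be strictly convex concave. Take any initialization for which $Z\neq\emptyset$. In each of the following cases, GDA exists for all $t\ge0$.

- **(a)** If $L$ is also strictly concave in $y$, then $z(t)$ converges to the unique point of $Z$.
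- **(b)** If some point of $Z$ has finite energy, then $z(t)$ converges to a point of $Z$.
- **(c)** If $Y_p$ is bounded and every saddle point of $L$ over $X_p\times Y$ lies in $Z$, then $\operatorname{dist}(z(t),Z)\to0$.

By Lemma 1, the assumption $Z\ne\emptyset$ is necessary for convergence. The special case of (a) with a bounded box and integrable ends is essentially known from mirror descent [MS18].

Part (b) contains [FVP21, Theorem 5]. Indeed, a point of $Z\cap K^\circ$ has finite energy, and (E2) keeps the limit in $K^\circ$, where it is an unrestricted saddle point.

The integrability condition in (b) is exact.

**Theorem 3 (Characterization).** Fix the operators and an initialization that leaves each player at least one undeleted coordinate. The following are equivalent.

1. Every finite end is integrable.
2. The outputs of GDA converge for every strictly convex concave $L$ with $Z\neq\emptyset$.

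If (1) fails, then (2) fails for a $C^\infty$ payoff.

For sigmoids, therefore, strictness for both players suffices and strictness for one does not. Nonconvergent mirror descent sequences were previously constructed with specially designed mirror maps [BP22, LW26]. In Theorem 3, the operators are prescribed.

**Corollary 2.** Suppose that the operators are real analytic and proper. Then every finite end is integrable, so the outputs of GDA converge in every strictly convex concave game with $Z\ne\emptyset$.

For other operators, failure is exceptional.

**Corollary 3.** Let $K$ be bounded and $L$ strictly convex concave. For Lebesgue-almost every $v=(v',v'')\in\mathbb R^d$, the outputs of GDA on $L-\langle v',x\rangle+\langle v'',y\rangle$ converge to the unique saddle point of that payoff over $K$.

Finally, the hypothesis on saddle points in Theorem 2(c) cannot be omitted.

**Proposition 1.** There are smooth operators, an initialization, and a quadratic convex concave payoff, strongly convex in $x$, such that $Z\neq\emptyset$, the set $Y_p$ is bounded, and $\limsup_{t\to\infty}\operatorname{dist}(z(t),Z)>0$.

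### 3.3 Convergence via regularization

Given a convex concave $L$ and $\lambda>0$, let
$$L_\lambda=L+\tfrac\lambda2\|x\|^2-\tfrac\lambda2\|y\|^2.$$
By Theorem 2(a), GDA on $L_\lambda$ converges from every initialization to a point $c=(p,q)$. Its saddle inequalities give $L(p,y)-L(x,q)\le\frac\lambda2\|z\|^2$ for all $z\in K$. On a bounded box, the limit is thus an $O(\lambda)$-equilibrium of $L$.

From safe initializations the rate is exponential [FVP21, Theorem 7]. In general it is slower.

**Theorem 4.** For sigmoid operators and every initialization, GDA on $L_\lambda$ satisfies $\|z(t)-c\|^2=O(1/t)$. This rate is attained when $L=0$.

## 4 Applications

**Stochastic training in discrete time.** For sigmoid operators, sampled gradients lead to the iteration
$$\theta_i^{k+1}=\theta_i^k-\eta_k\,\sigma'(\theta_i^k)\big(V_i(z^k)+\xi_i^k\big),\qquad z_i^k=\sigma(\theta_i^k).$$
Assume that $(\xi^k)$ is a uniformly bounded martingale difference sequence. Assume also that the deterministic steps $\eta_k>0$ satisfy $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

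**Theorem 5.** Under the hypotheses of Theorem 1, $\operatorname{dist}(z^k,Z)\to0$ almost surely from every initialization. In particular, if $L$ is strictly convex and strictly concave, then $z^k$ converges almost surely to its saddle point over the cube.

**GANs with sparse data.** Let $\pi$ be a distribution on $\{1,\dots,n\}$. The vanilla GAN is written in [FVP21] as
$$L(x,D,\mu)=\sum_i\big[\pi_i\log D_i+x_i\log(1-D_i)\big]+\mu\Big(\sum_ix_i-1\Big).$$
The generator $x$ minimizes, while the discriminator $D$ and the multiplier $\mu$ maximize. Each $x_i$ and $D_i$ is a sigmoid, and $\mu$ is its own parameter. Convergence is proved there when $\pi$ has full support. Otherwise no initialization is safe.

**Theorem 6.** Let $\pi$ be any distribution other than a point mass. From every initialization, GDA satisfies $x(t)\to\pi$. Moreover, $x_j(t)\sim1/(t\log2)$ whenever $\pi_j=0$.

## 5 Discussion

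When both players have strict curvature, the initialization determines which restricted game GDA solves, and GDA converges whenever that game has a solution. When only one player does, the integrability of the ends decides whether convergence is guaranteed.

We retain disjoint parameter blocks, up to the linear layer of Corollary 1. Our rate and our discrete-time theorem are proved only for sigmoids. The payoff constructed for Theorem 3 is not analytic, and we do not know whether sigmoid GDA converges for every analytic strictly convex concave payoff.

## Appendix A. Background

> Besides the minimax and Arzelà–Ascoli theorems, we use four standard facts.

**(A1) Barbalat's lemma.** If $u$ is uniformly continuous and $\int_0^tu$ has a finite limit, then $u(t)\to0$.

**(A2)** If a continuous convex function on a closed convex subset of $\mathbb R^d$ has one nonempty bounded sublevel set, then all its sublevel sets are bounded [Roc70, Corollary 8.7.1].

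**(A3) Łojasiewicz's inequality** [Loj63]. If a real analytic $f$ equals $b$ on a compact set, then $\|\nabla f\|\ge\kappa|f-b|^\vartheta$ near that set, for some $\kappa>0$ and $\vartheta\in(0,1)$.

**(A4) Markus's theorem** [Mar56]. Let $\dot u=\mathcal F(u)+\epsilon(t)$, with $\mathcal F\in C^1$ and $\epsilon(t)\to0$. Suppose that $\mathcal F(u^*)=0$ and that all eigenvalues of $D\mathcal F(u^*)$ have negative real part. If $u^*$ is a cluster point of $u(t)$ as $t\to\infty$, then $u(t)\to u^*$.

## Appendix B. Preliminaries

> We identify the possible limits of GDA and show that face trajectories are closed under limits.

**Proof of Lemma 1.** Let $\bar z$ be the limit. If $V_i(\bar z)>0$, then $s_i\to-\infty$, so $\bar z_i=a_i$. If $V_i(\bar z)<0$, then likewise $\bar z_i=b_i$. This gives (3). ∎

**Lemma 2.** The face trajectories contained in a compact set $B\subseteq K$ have a common modulus of continuity. A locally uniform limit of face trajectories is a face trajectory.

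*Proof.* For a free coordinate, $|\dot s_i|\le\max_B\|V\|$. On the interval $\rho_i^{-1}([\min_Bz_i,\max_Bz_i])$, the function $\rho_i$ is continuous, monotone and bounded, hence uniformly continuous. This proves the first claim.

Now let $z^k\to z$ locally uniformly, and fix a time $t_0$. Free coordinates satisfy
$$s_i^k(t)=s_i^k(t_0)-\int_{t_0}^tV_i(z^k),$$
and these integrals converge. If $z_i(t_0)$ is interior, then coordinate $i$ of $z^k$ is eventually free and $s_i^k(t_0)$ converges. So $z_i$ is free. If $z_i(t_0)$ is an end, then along a subsequence either $z_i^k$ is pinned there or $s_i^k(t_0)$ tends to the corresponding infinity. In both cases $z_i$ is pinned. ∎

## Appendix C. Hidden Convex Concave Games

### C.1 General case

> We first show that GDA comes arbitrarily close to $Z$. Repeated escapes would then produce a face trajectory whose entire past lies near $Z$, and we rule this out with the energy. Passing to a backward orbit is a classical device in stability theory [UK60]. Comparing with a nearby interior point is standard for barriers [AHR08].

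Throughout this subsection, assume the hypotheses of Theorem 1. The set $Z$ is closed and contained in $N_c$, so it is compact.

Suppose that $c\in Z$ agrees with a face trajectory on its pinned coordinates. Then (4) and (5) give
$$H^c:=\sum_{i\text{ free}}h_i^c(s_i),\qquad \dot H^c=-\langle V(z),z-c\rangle\le-\Gamma_c(z)\le0.\tag{6}$$

**Lemma 3.** Let $z$ be a face trajectory on an interval with maximum $0$. If $z(t_k)\to\bar z\in Z$ for some times $t_k\le0$, then $z(0)=\bar z$.

*Proof.* The point $\bar z$ agrees with the pinned coordinates. By (6) and (E1),
$$H^{\bar z}(0)\le\lim_kH^{\bar z}(t_k)=\sum_{i\text{ free}}\inf h_i^{\bar z}.$$
All these infima are therefore finite and attained at $s_i(0)$. Hence $\rho_i(s_i(0))=\bar z_i$ for every free $i$. ∎

**Lemma 4.** There is $r>0$ such that every face trajectory on $(-\infty,0]$ that stays within distance $r$ of $Z$ satisfies $z(0)\in Z$.

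*Proof.* There are finitely many faces, and $Z$ is compact. Choose $r$ so that $2r<\min_i(b_i-a_i)$ and every face within distance $(1+\sqrt d)r$ of $Z$ meets $Z$.

For each $t$, form a face by fixing every coordinate of $z(t)$ that is within $r$ of a finite end at that end. This face is within $\sqrt d\,r$ of $z(t)$, so it meets $Z$. One face occurs along a sequence $t_k\to-\infty$. Choose $c\in Z$ in that face. It agrees with all pinned coordinates.

Each term of $H^c(t_k)$ is bounded above uniformly in $k$:

- If $z_i(t_k)$ is within $r$ of an end, then $c_i$ is that end. By (E1), the term is at most its value at distance $r$ from $c_i$.
- Otherwise, $z_i(t_k)$ lies in a fixed compact subset of $(a_i,b_i)$.

It follows from (6) that $\int_{-\infty}^0\Gamma_c(z)\,dt<\infty$. By Lemma 2, a subsequence of the shifts $z(\cdot-k)$ converges to a face trajectory on $\mathbb R$. The function $\Gamma_c$ vanishes along this limit, so by hypothesis the limit lies in $Z$. Thus a subsequence of $z(-k)$ converges to a point of $Z$, and Lemma 3 applies. ∎

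**Lemma 5.** GDA exists for all $t\ge0$. For each $c\in Z$,
$$\frac1t\int_0^t\min\{\Gamma_c(z),1\}\,d\tau\to0.\tag{7}$$

*Proof.* By (A2), there is $R>0$ such that $\Gamma_c\ge1$ on $K\cap\{\|z-c\|\ge R\}$. Fix $\epsilon\in(0,1)$. Choose $e\in K^\circ$ so close to $c$ that $\|e-c\|<R$ and $\|e-c\|\,\|V(z)\|\le\epsilon$ whenever $\|z-c\|\le R$. We claim that
$$\langle V(z),z-e\rangle\ge\min\{\Gamma_c(z),1\}-\epsilon\qquad(z\in K).$$

Inside the ball, this follows from (5). For $z$ outside it, let $z'\in[e,z]$ lie on the sphere, so that $z-e=\kappa(z'-e)$ with $\kappa>1$. Monotonicity gives
$$\langle V(z),z-e\rangle\ge\kappa\langle V(z'),z'-e\rangle\ge1-\epsilon.$$

By the claim and (4),
$$E^e(z(t))+\int_0^t\min\{\Gamma_c,1\}\,d\tau\le E^e(z(0))+\epsilon t.$$
By (E2), $s$ stays bounded on bounded time intervals, so the solution is global. Dividing by $t$, letting $t\to\infty$, and then letting $\epsilon\to0$ proves (7). ∎

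We state the last step in a form that also covers stochastic updates, in the spirit of [BH96]. Call a continuous curve $z:[0,\infty)\to K$ a *pseudotrajectory* if it has two properties:

- For each compact $B\subseteq K$, the arcs of $z$ contained in $B$ have a common modulus of continuity.
- Every locally uniform limit, on an interval, of shifts $z(\tau_k+\cdot)$ with $\tau_k\to\infty$ is a face trajectory.

**Lemma 6.** If a pseudotrajectory satisfies (7) for some $c\in Z$, then $\operatorname{dist}(z(t),Z)\to0$.

*Proof.* By (7), there are $t_k\ge k$ with
$$\int_{t_k-k}^{t_k+k}\min\{\Gamma_c,1\}\,dt\le1/k.$$
The set $B=\{z\in K:\Gamma_c\le1\}$ is compact. Passing between the levels $\Gamma_c=1/2$ and $\Gamma_c=1$ therefore takes at least a fixed positive time. So for large $k$, the curve stays in $B$ on the whole window $[t_k-k,t_k+k]$.

A subsequence of $z(t_k+\cdot)$ then converges to a face trajectory $\mathbb R\to N_c$, which lies in $Z$. Along this subsequence, $z(t_k)\to\bar z\in Z$.

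Suppose that the conclusion fails, and take $r$ from Lemma 4. For some $\epsilon\in(0,r]$ and all large $k$, there is a first time $\tau_k>t_k$ with $\operatorname{dist}(z(\tau_k),Z)=\epsilon$. The arcs on $[t_k,\tau_k]$ lie in one compact set. Pass to a subsequence along which $\tau_k-t_k\to T\in(0,\infty]$ and $z(\tau_k+\cdot)$ converges on $(-T,0]$ to a face trajectory $\zeta$. It stays within $\epsilon$ of $Z$, and $\operatorname{dist}(\zeta(0),Z)=\epsilon$.

If $T=\infty$, this contradicts Lemma 4. If $T<\infty$, the common modulus of continuity gives $\zeta(t)\to\bar z$ as $t\downarrow-T$, which contradicts Lemma 3. ∎

**Proof of Theorem 1.** By Lemmas 2 and 5, the GDA trajectory is a pseudotrajectory satisfying (7). Apply Lemma 6. ∎

**Proof of Corollary 1.** The minimax theorem gives $Z\neq\emptyset$. Let $c=(p,q)\in Z$ and $z\in N_c$. Then $x$ minimizes $L(\cdot,q)$ over $X$, and $y$ maximizes $L(p,\cdot)$ over $Y$. Strictness gives $Bx=Bp$ and $Cy=Cq$, so $z\in Z$. Theorem 1 applies, and $(Bx,Cy)$ is constant on $Z$. ∎

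### C.2 Hidden strictly convex concave games

> Parts (a) and (c) follow from Theorem 1. In part (b), a cluster point might violate (3) in some saturated coordinates. We handle this by reversing the sign of their energies.

**Proof of Theorem 2.** For $c=(p,q)\in Z$, the function $\Gamma_c$ is the sum of the nonnegative terms $L(x,q)-L(p,q)$ and $L(p,q)-L(p,y)$. By strict convexity, $N_c=\{p\}\times Y_p$.

*Part (a).* Here $N_c=\{c\}=Z$, so Theorem 1 applies.

*Part (c).* Consider a face trajectory $\mathbb R\to N_c$. Each coordinate $i\le n$ with $p_i$ interior is free and constant, so $V_i(z(t))=0$. Hence $p$ minimizes $L(\cdot,y(t))$ over $X_p$. Since $y(t)\in Y_p$, the point $z(t)$ is a saddle point over $X_p\times Y$ and therefore lies in $Z$. Theorem 1 applies.

*Part (b).* Let $c\in Z$ have finite energy. Then $\dot E^c\le-\Gamma_c\le0$. By (E2), $z(t)$ is bounded, and each $z_i(t)$ stays away from every end other than $c_i$. Thus $\dot s$ is bounded, the solution is global, and every cluster point has finite energy.

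By Lemma 2, $z$ is uniformly continuous. Since $\int_0^\infty\Gamma_c\,dt<\infty$, (A1) gives $\Gamma_c(z(t))\to0$. So $x(t)\to p$, and every cluster point of $y(t)$ lies in $Y_p$. If $i\le n$ and $p_i$ is interior, then $s_i$ converges, and (A1) gives $V_i(z(t))\to0$.

Fix a cluster point $\bar z=(p,\bar y)$, with $z(t_k)\to\bar z$ and $t_k\to\infty$. Let $W$ be the set of indices for which (3) fails at $\bar z$. By the preceding paragraph, each $i\in W$ satisfies $i\le n$, and $p_i$ is an end. Consequently, $V_i(\bar z)(z_i-p_i)<0$ throughout $K^\circ$ for $i\in W$.

Take any ball $U$ centered at $\bar z$ that is small enough that $V_i(z)/V_i(\bar z)\ge1/2$ on $U$ for all $i\in W$. Define
$$\Phi=E^{\bar z}-2\sum_{i\in W}E_i^{\bar z}.$$
While $z\in U$, monotonicity gives
$$
\begin{aligned}
\dot\Phi&=-\langle V(z),z-\bar z\rangle+2\sum_{i\in W}V_i(z)(z_i-p_i)\\
&\le-\langle V(\bar z),z-\bar z\rangle+\sum_{i\in W}V_i(\bar z)(z_i-p_i)\\
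&=-\sum_{i\notin W}V_i(\bar z)(z_i-\bar z_i)\le0.
\end{aligned}
$$
Hence, from time $t_k$ until the first exit from $U$,
$$E^{\bar z}(z(t))\le E^{\bar z}(z(t_k))+2\sup_{\tau\ge t_k}\sum_{i\in W}E_i^{\bar z}(z_i(\tau)).$$

The right side tends to zero as $k\to\infty$, because $z(t_k)\to\bar z$ and $x(\tau)\to p$. By (E1), $E^{\bar z}$ is bounded away from zero on $\partial U\cap K^\circ$. So for large $k$, no exit occurs. Since $U$ can be arbitrarily small, $z(t)\to\bar z$. Lemma 1 gives $\bar z\in Z$. ∎

**Proof of Corollary 2.** Suppose $b_i<\infty$. By properness, $\gamma_i(s)$ approaches the compact set $f_i^{-1}(b_i)$ as $s\to\infty$. By (A3), $w_i(\zeta)\ge\kappa^2(b_i-\zeta)^{2\vartheta}$ near $b_i$. For large $s_0$,
$$\int_{s_0}^\infty(b_i-\rho_i)\,ds=\int_{\rho_i(s_0)}^{b_i}\frac{b_i-\zeta}{w_i(\zeta)}\,d\zeta<\infty,$$
because $1-2\vartheta>-1$. Lower ends are symmetric. Apply Theorem 2(b). ∎

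**Proof of Corollary 3.** We use the generic single-valuedness of monotone maps [Zar73], and include the argument. Fix a face $X'$ of $X$. Let $S(v)$ be the nonempty set of saddle points of the perturbed payoff over $X'\times Y$.

For $z\in S(v)$ and $\tilde z\in S(\tilde v)$, adding the two variational inequalities gives
$$\langle v-\tilde v,z-\tilde z\rangle\ge\langle V(z)-V(\tilde z),z-\tilde z\rangle\ge0.$$
Along a line parallel to the $i$-th axis, the $i$-th projections of the sets $S(v)$ are therefore ordered intervals. All but countably many are single points. Since $S$ has closed graph and values in a fixed compact set, the exceptional sets are Borel. By Fubini's theorem, $S(v)$ is a singleton for almost every $v$.

There are finitely many faces, so for almost every $v$ this holds for all of them. Then $Z$ is a single point, and it is also the only saddle point over $X_p\times Y$. Apply Theorem 2(c). ∎

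### C.3 Sharpness

> A coordinate approaching a nonintegrable end releases infinite energy. We use that energy to push an indifferent opponent back and forth.

**Proof of Theorem 3.** Theorem 2(b) shows that (1) implies (2).

Suppose that (1) fails. After exchanging players and translating or reflecting outputs, we may assume that a coordinate $x$ of the minimizer has the nonintegrable lower end $0$. Writing $w$ for its function $w_i$, this means $\int_0^\beta x/w(x)\,dx=\infty$ for every small $\beta>0$.

Choose a coordinate $y$ of the maximizer, translated so that $y(0)=0$. Every other coordinate receives a separate term $\pm(z_i-z_i(0))^2$, with the sign appropriate to its player, and stays at rest. It remains to construct $L(x,y)$.

*Step 1: two functions of $x$.* Choose intervals $J_k=[\alpha_k,\beta_k]\subset(0,\infty)$ with
$$\beta_1<\min\{x(0),1\},\qquad\beta_{k+1}<\alpha_k/4,\qquad\int_{J_k}\frac{x}{w(x)}\,dx\ge1.$$
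Let $\nu_k$ be a smooth probability density supported in $(\alpha_k/4,\alpha_k/2)$, with mean $\mu_k$. Choose $\delta_k>0$ with $\delta_{k+1}\le\delta_k/5$ and $\delta_k\|\nu_k\|_{C^k}\le2^{-k}$.

Let $\psi$ be smooth, compactly supported and zero on $(-\infty,0]$, with
$$\psi''=\sum_k(-1)^k\delta_k\nu_k\quad\text{on }(-\infty,1].$$
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\sum_k\delta_k\nu_k+\kappa$. Here $\kappa$ is a smooth function, positive away from $0$, such that
$$\kappa\ge|\psi''|\ \text{ on }[1,\infty),\qquad\int_0^{\beta_k}\kappa\le\delta_k/2\ \text{ for all }k.$$
To obtain $\kappa$ on $(0,1)$, sum compactly supported bumps with sufficiently small coefficients. Each bump affects only finitely many of the integral constraints.

By construction, $|\psi''|\le\varphi''$. For $x\in J_k$ we have $\psi(x)=\sum_{j\ge k}(-1)^j\delta_j(x-\mu_j)$, with $0<\mu_j<x/2$. Since $\sum_{j>k}\delta_j\le\delta_k/4$, it follows that $(-1)^k\psi(x)\ge\delta_kx/4$ and $\varphi'(x)\le2\delta_k$. Thus
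$$(-1)^k\psi(x)/\varphi'(x)\ge x/8\qquad(x\in J_k).\tag{8}$$
Multiplying $\varphi$ and $\psi$ by the same small constant, we may also assume $|\psi|\le1$.

*Step 2: the payoff.* Choose $r\in(0,1/4)$ with $[-r,r]$ inside the open range of $y$. Let $\chi$ be smooth, odd, nondecreasing and concave on $[0,\infty)$. Require that $|\chi|\le1/2$ and that $\chi(y)=y$ exactly when $|y|\le r$. Then $R(y)=|y-\chi(y)|$ is smooth, with $R''=|\chi''|$. Set
$$L(x,y)=\varphi(x)+\psi(x)\chi(y)-R(y).$$
We have $L_{xx}\ge\varphi''/2$, which is positive for $x\neq0$, and $L_{yy}=\psi\chi''-|\chi''|\le0$. So $L$ is strictly convex concave, and $Z=\{0\}\times[-r,r]$.

*Step 3: nonconvergence.* For $x>0$ we have $\varphi'/2\le L_x\le3\varphi'/2$, so $x(t)$ strictly decreases. Suppose that the trajectory converges. By Lemma 1, its limit is $(0,y_\infty)$ with $|y_\infty|\le r$. In particular, the dual coordinate $s$ of $y$ converges.

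If $y_\infty\le0$, then eventually $y\le r$, and
$$\dot s=\psi\chi'+(1-\chi')\ge\psi.$$
For every large even $k$, while $x$ crosses $J_k$, inequality (8) shows that $s$ increases by at least
$$\int_{J_k}\frac{2\psi}{3w\varphi'}\,dx\ge\frac1{12}.$$
This contradicts the convergence of $s$. If $y_\infty>0$, then eventually $\dot s=\psi\chi'-(1-\chi')\le\psi$, and odd $k$ give the same contradiction. ∎

**Proof of Proposition 1.** Take
$$L=\tfrac12\|x\|^2+x_1(2+y)+x_2(2-y)+x_3(y+\tfrac34).$$
Let $x_3=\theta_3^2$. Let the operator for $y$ have range $(-2,2)$ and bounded positive derivative, and equal the identity on $[-1,1]$. We prescribe a trajectory for $t\ge t_0$ and then construct $f_1$ and $f_2$.

Put $y=\sin\log t$, and let $x_3$ be a positive solution of $\dot x_3=-4x_3(x_3+y+3/4)$. A primitive of $y$ is $\frac t2(\sin\log t-\cos\log t)\geq-t/\sqrt2$. Since $3/4>1/\sqrt2$, both $x_3$ and $\dot x_3$ decay exponentially. Put
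$$x_1=\frac{2+\cos\log t}{t}-x_3,\qquad x_2=\frac2t.$$
Then $\dot y=x_1-x_2+x_3$, so the GDA equations for $y$ and $x_3$ hold.

For large $t_0$ and $i=1,2$, we have $x_i>0$, $-\dot x_i\asymp t^{-2}$, and $V_i\in[1,4]$ along the curve. Define $\theta_i(t_0)=0$ and $\dot\theta_i=-\sqrt{-\dot x_iV_i}$, so that $\theta_i\downarrow-\infty$. Define $f_i$ on $(-\infty,0]$ by $f_i(\theta_i(t))=x_i(t)$. Then $f_i'=\sqrt{-\dot x_i/V_i}$, which gives $\dot\theta_i=-f_i'V_i$. Extend $f_i$ smoothly to $\mathbb R$ with bounded positive derivative.

The resulting curve solves (1). All three lower ends of $X$ are $0$, so $Z=\{0\}\times[-3/4,2]$ and $Y_p=[-2,2]$. But $y(t)=-1$ at arbitrarily large times. ∎

### C.4 Regularization and convergence

> We truncate the infinite energy at the moving scale $t^{-1/2}$.

**Proof of Theorem 4.** The field $V$ of $L_\lambda$ is $\lambda$-strongly monotone and $\ell$-Lipschitz on the cube, for some $\ell$. Reflecting coordinates, assume that $c_i=0$ for $i\in B$ and that $c_i\in(0,1)$ for the remaining indices $i\in I$. Let $e=z-c$, and let $e_I,e_B$ be its coordinate projections.

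By Theorem 2(a), $e\to0$. For large $t$, we therefore have $z_i\le1/2$ on $B$, and $E_I:=\sum_{i\in I}E_i^c\asymp\|e_I\|^2$. Recall also that $\zeta^2/4\le w(\zeta)\le\zeta^2$ on $(0,1/2]$.

Put $\epsilon=t^{-1/2}$ and
$$\Psi=E_I+\sum_{i\in B}\int_0^{z_i}\frac{(\zeta-\epsilon)_+}{w(\zeta)}\,d\zeta.$$
Let $\hat e_i=e_i$ on $I$ and $\hat e_i=(z_i-\epsilon)_+$ on $B$. Then $\|e-\hat e\|\le\sqrt d\,\epsilon$, and $\langle V(c),\hat e\rangle\ge0$ by (3). Differentiating in $\epsilon$ contributes at most $4d|\dot\epsilon|/\epsilon=2d\epsilon^2$. Hence
$$\dot\Psi\le-\langle V(z),\hat e\rangle+2d\epsilon^2\le-\lambda\|e\|^2+\ell\sqrt d\,\epsilon\|e\|+2d\epsilon^2.$$

For a suitable $C_1>1$, this is negative whenever $\|e\|\ge C_1\epsilon$. Whenever $\|e\|\le C_1\epsilon$, each integral in $\Psi$ is at most $4\log C_1$, and $E_I$ is bounded. Thus $\Psi$ is bounded.

If $z_i\ge\epsilon$, its integral is at least $\log(z_i/\epsilon)-1$. Therefore $\|e_B\|=O(\epsilon)$. Finally, for some $\kappa>0$,
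$$\dot E_I=-\langle V(z)-V(c),e-e_B\rangle\le-\lambda\|e\|^2+\ell\|e\|\|e_B\|\le-\kappa E_I+O(1/t).$$
This gives $E_I=O(1/t)$.

If $L=0$, then $c=0$ and $\dot z_i=-\lambda z_i^3(1-z_i)^2$. Hence $z_i^2\sim1/(2\lambda t)$. ∎

## Appendix D. Applications

### D.1 Stochastic updates

> We verify the hypotheses of Lemma 6 for the interpolated iterates.

**Proof of Theorem 5.** Taylor's formula gives
$$z_i^{k+1}=z_i^k-\eta_kw(z_i^k)\big(V_i(z^k)+\xi_i^k\big)+O(\eta_k^2).$$
Interpolate the points $z^k$ linearly at the times $\sum_{j<k}\eta_j$. The resulting curve is Lipschitz.

The martingales $\sum_k\eta_kw(z_i^k)\xi_i^k$ are bounded in $L^2$, so they converge almost surely. On that event, every limit of time shifts solves $\dot z_i=-w(z_i)V_i(z)$ in the closed cube. Since $w$ is Lipschitz and vanishes exactly at $0$ and $1$, these limits are face trajectories. The interpolation is therefore a pseudotrajectory.

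For rational $e\in(0,1)^d$, let
$$P(\theta)=\sum_i\int_{\sigma^{-1}(e_i)}^{\theta_i}\frac{\sigma(u)-e_i}{\sigma'(u)}\,du\ge0.$$
From $|\sigma''|\le\sigma'$ we obtain $|\partial_i^2P|\le2/\sigma'(\theta_i)$. The same inequality shows that $\sigma'$ changes by a bounded factor during one step. That step has length $O(\eta_k\sigma'(\theta_i^k))$ in coordinate $i$, so
$$P(\theta^{k+1})\le P(\theta^k)-\eta_k\langle V(z^k)+\xi^k,z^k-e\rangle+O(\eta_k^2).$$

The noise terms again form a convergent martingale. Almost surely, for every rational $e$, the partial sums of $\sum_k\eta_k\langle V(z^k),z^k-e\rangle$ are therefore bounded above. For $c\in Z$, inequality (5) gives
$$\limsup_k\frac{\sum_{j\le k}\eta_j\Gamma_c(z^j)}{\sum_{j\le k}\eta_j}\le\|e-c\|\max_K\|V\|.$$
Interpolation changes the numerator by $O(\sum_j\eta_j^2)$. Letting $e\to c$ proves (7), and Lemma 6 applies. ∎

### D.2 GANs with sparse data

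> This payoff is singular on the boundary, so we argue directly. Interior comparison points control the coordinates outside the support. The remaining coordinates form a vanishing perturbation of a GAN with full support.

**Proof of Theorem 6.** Let $S$ be the support of $\pi$, so that $\pi_i\in(0,1)$ on $S$. Let $s_i$ be the dual coordinate of $x_i$. It satisfies
$$\dot s_i=-\log(1-D_i)-\mu.\tag{9}$$
Put $\Gamma=-\sum_{i\in S}\pi_i\log(4D_i(1-D_i))\ge0$.

*Step 1: time averages.* For $\delta\in(0,1/2]$, let $\pi^\delta=(1-\delta)\pi+\delta\mathbf 1/n$, and consider the interior point $c_\delta=(\pi^\delta,\frac12\mathbf 1,\log2)$. We have
$$L(x,\tfrac12\mathbf 1,\log2)=-\log4,\qquad L(\pi^\delta,D,\mu)\le-(1-\delta)(\Gamma+\log4).$$
Equations (4) and (5) hold in the open box and give
$$\dot E^{c_\delta}\le\delta\log4-(1-\delta)\Gamma.$$
So the solution is global. Since $\delta$ is arbitrary, $\int_0^t\Gamma=o(t)$.

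For $i\in S$, we have $E^{c_\delta}\ge\kappa|s_i|-C$ with $\kappa>0$ independent of $\delta$. Hence $s_i=o(t)$. Also, for each $\epsilon>0$ there is $C_\epsilon$ with $|\log(2(1-D_i))|\le\epsilon+C_\epsilon\Gamma$. Averaging (9) now gives $\frac1t\int_0^t\mu\to\log2$.

*Step 2: outside the support.* For $j\notin S$, the dual coordinate of $D_j$ has derivative $-x_j/(1-D_j)\le-x_j$. Thus $D_j$ decreases to a limit $D_j^\infty$. By (9),
$$-s_j(t)/t\to\log\big(2(1-D_j^\infty)\big)<1.$$
Consequently, $x_j(t)\ge\rho_j(-t)\sim1/t$ for large $t$. This is not integrable, which forces $D_j^\infty=0$. It follows that $x_j(t)\sim1/(t\log2)$.

*Step 3: a cluster point.* Choose $t_k\to\infty$ with $\int_{t_k}^{t_k+1}\Gamma\to0$, and fix $i\in S$. The derivative
$$\dot D_i=D_i^2(1-D_i)^2\Big(\frac{\pi_i}{D_i}-\frac{x_i}{1-D_i}\Big)$$
is bounded. Hence $D_i\to1/2$ uniformly on these windows. Integrating this equation shows that
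$$\int_J(x_i-\pi_i)\,dt\to0\quad\text{uniformly over intervals }J\subseteq[t_k,t_k+1].\tag{10}$$

Note that $|\dot\mu|\le n$. Suppose that $|\mu(t_k)|\to\infty$ along a subsequence. By (9), $s_i$ is then monotone on the windows, with speed tending to infinity. So $x_i$ is uniformly close to $0$, or to $1$, on a subinterval of length at least $1/3$. This contradicts (10).

Thus $\mu$ is bounded on the windows, and $x_i$ is uniformly Lipschitz there. By (10), $x_i\to\pi_i$ uniformly on the windows. Equation (9) then gives $\int_J(\mu-\log2)\,dt\to0$ uniformly in $J$. Since $\mu$ is Lipschitz, $\mu(t_k)\to\log2$. Therefore $u^*=(\pi_S,\frac12\mathbf 1,\log2)$ is a cluster point of $u=(x_S,D_S,\mu)$.

*Step 4: convergence.* The equation for $u$ is autonomous except for the vanishing term $\sum_{j\notin S}x_j$ in $\dot\mu$. The linearization of its autonomous part at $u^*$ is
$$\dot{\hat x}_i=w(\pi_i)(2\hat D_i-\hat\mu),\qquad\dot{\hat D}_i=-w(\tfrac12)(8\pi_i\hat D_i+2\hat x_i),\qquad\dot{\hat\mu}=\sum_{i\in S}\hat x_i.$$
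The positive definite form
$$\sum_{i\in S}\frac{\hat x_i^2}{w(\pi_i)}+\sum_{i\in S}\frac{\hat D_i^2}{w(1/2)}+\hat\mu^2$$
has derivative $-16\sum_{i\in S}\pi_i\hat D_i^2$. If $\hat D\equiv0$, the equations force $\hat x\equiv0$ and then $\hat\mu\equiv0$. By LaSalle's principle, all eigenvalues have negative real part. Now (A4) gives $u(t)\to u^*$. ∎

## References

- [ABB04] F. Alvarez, J. Bolte, O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 2004.
- [AHR08] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*, 2008.
- [AIMM24] W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.
- [AW20] E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
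- [BH96] M. Benaïm, M. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. *J. Dynam. Differential Equations*, 1996.
- [BP22] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- [CFS26] H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.
- [DMT26] A. De Marchi, Y. Malitsky, A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.
- [FVP19] L. Flokas, E. V. Vlatakis-Gkaragkounis, G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. arXiv:1910.13010.
- [FVP21] L. Flokas, E. V. Vlatakis-Gkaragkounis, G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248.
- [Loj63] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, CNRS, 1963.
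- [LW26] W. Li, K. Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853.
- [LWLA22] Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. arXiv:2207.04036.
- [Mar56] L. Markus. Asymptotically autonomous differential systems. *Contributions to the Theory of Nonlinear Oscillations III*, 1956.
- [Mou26] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
- [MS18] P. Mertikopoulos, M. Staudigl. Stochastic mirror descent dynamics and their convergence in monotone variational inequalities. arXiv:1710.01551.
- [MSGP22] A. Mladenovic, I. Sakos, G. Gidel, G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. *ICLR*, 2022.
- [PV25] D. Patel, E. V. Vlatakis-Gkaragkounis. Solving neural min-max games: the role of architecture, initialization & dynamics. arXiv:2512.00389.
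- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- [SVMP23] I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. arXiv:2312.16609.
- [UK60] T. Ura, I. Kimura. Sur le courant extérieur à une région invariante; théorème de Bendixson. *Comment. Math. Univ. St. Pauli*, 1960.
- [Zar73] E. H. Zarantonello. Dense single-valuedness of monotone operators. *Israel J. Math.*, 1973.
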